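# Flow Control Without a Traffic Model: Prophet Inequalities Via Stochastic Approximations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The problem of maximizing throughput under a bound on the long-run average backlog is studied for discrete-time queues with geometric services and arbitrary batch arrivals. The controller is the integer-valued Stochastic Approximations scheme proposed by Ma and Makowski for an unknown threshold, truncated at a slowly growing level. It meets the constraint on every arrival sequence. It is compared with feasible *clairvoyant* policies, which see the full state and all future arrivals, but not future services. The comparison requires either that the arrivals be stationary and ergodic, or that the clairvoyant policy be *paced*, i.e., meet the constraint over long blocks of time. For a single queue, the scheme attains at least $1/\sqrt2$ of the clairvoyant throughput. No causal policy can guarantee more, even for Markov arrivals of known law. For queues in series, the same scheme, used as an end-to-end window, attains at least $1/6$, whatever the number and the speeds of the stations. If neither ergodicity nor pacing is assumed, no causal admission policy guarantees a positive fraction.

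## 1. Introduction

Customers are offered to a queue, or to a line of queues in series, and a controller at the entrance decides how many of them to let in. Its aim is to maximize the throughput while holding the average number of customers in the system below a given level $V$.

For a single queue with Bernoulli arrivals and geometric services, Ma and Makowski [11] showed that a randomized threshold policy is optimal. In [12] they implemented it by Stochastic Approximations, assuming that the integer threshold is known and only the randomization bias has to be learned. For an unknown threshold they proposed [12, Section 9] the recursion

$$\Lambda(n+1)=\big[\Lambda(n)+a_n(V-X(n+1))\big]^+,\qquad L(n)=\lfloor\Lambda(n)\rfloor, \tag{1.1}$$

where $X(n)$ is the queue size and $L(n)$ is the threshold in use. The transition probabilities are then discontinuous in $\Lambda(n)$. Their ODE argument no longer applies, and they asked for new techniques.

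The recursion (1.1) makes no reference to a model of the traffic. This raises a question that goes beyond its convergence: *how good is this controller when no such model is available?* For correlated or nonstationary traffic, thresholds need not be optimal, and there may be no value for $\Lambda(n)$ to converge to.

This paper answers the question by comparing a truncated version of (1.1) with policies that know all future arrivals and obey the same backlog constraint. Services are geometric and cannot be foreseen. Admissions are decided after the services of the slot, rather than before them as in [12]. The results are as follows.

- For a single queue, the scheme attains at least the fraction $1/\sqrt2$ of the clairvoyant throughput. For stationary ergodic arrivals, this holds against every feasible clairvoyant policy. For arbitrary arrivals, it holds against every paced one.
- The constant $1/\sqrt2$ is the best possible among *all* causal policies, for every service rate and every $V$. In the worst case, therefore, nothing is gained from more memory or from knowledge of the traffic statistics.
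- For any line of queues, and against the same competitors, the scheme attains at least $1/6$. It observes only the total number of customers in the line, whereas its competitor observes every station.
- For arbitrary arrivals, the restriction to paced competitors cannot simply be dropped.

The proofs use no Poisson equation and do not establish convergence of $\Lambda(n)$. They rest on a potential function that compares the two controlled systems. The potential is Lipschitz in the real variable $\Lambda(n)$, and its drift inequality remains valid on both sides of every integer. Jumps of the threshold are then harmless.

The closest earlier result is due to Fiat, Mansour and Nadav [4]; see also [3]. They consider one queue with deterministic service and adversarial arrivals, where a customer earns a known value minus its delay. For equal values they show that a threshold achieves the optimal competitive ratio, which is the golden ratio. The two extremal traffic patterns here, a sustained overload and an isolated burst, are of the same kind as theirs. In the present problem, however, the backlog is constrained, no price for delay is given, the services are random, and there may be many stations.

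Spencer, Sudan and Xu [16] study the value of foresight for Poisson traffic, in terms of the queue size needed at a given throughput. Cohen, Subramanian and Zhang [2] learn the optimal threshold of an unconstrained $M|M|1$ queue. Lazar [9] proves the optimality of windows in Markovian networks in equilibrium, among controls based on the total population. Neely [13] obtains nearly optimal throughput utility for arbitrary traffic, with a backlog bound that grows with the accuracy required. To the author's knowledge, no constant-factor guarantee *at equal average backlog* was previously known for general traffic.

Several ideas are borrowed from neighboring fields. Comparing a threshold rule with a prophet goes back to Samuel-Cahn [14]. Integral controllers are analyzed without proving convergence in the literature on budget pacing [1,5], where there is no queueing state. Competitors that are constrained block by block appear in [10,13].

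Section 2 gives the model, and Section 3 states the results. Section 4 collects properties of the recursion, which are used in Section 5 to obtain a general comparison theorem. That theorem is applied to the single queue in Section 6 and to the line in Section 7. The converse results are proved in Section 8, and Section 9 closes with some remarks.

Throughout, $\mathbb N$ is the set of non-negative integers, $1[E]$ is the indicator of $E$, $z^+=\max\{z,0\}$ and $[z]_0^K=\min\{z^+,K\}$. The supremum norm is written $\|\cdot\|$. Vectors are compared componentwise, $|x|$ is the sum of the components of $x$, and $e_1=(1,0,\dots,0)$.

## 2. Model

There are $J\ge1$ stations in series, with infinite buffers and service probabilities $\mu_1,\dots,\mu_J$ in $(0,1]$. When $J=1$, the service probability is written $\mu$. A station $j>1$ with $\mu_j=1$ acts as a unit propagation delay. The state $x\in\mathbb N^J$ lists the queue sizes, and the system starts empty.

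In each slot the services take place first. For $b\in\{0,1\}^J$, the number of customers leaving station $j$ is $d_j(x,b)=b_j1[x_j>0]$. With $d_0=0$, the state $S(x,b)$ after service has components

$$S_j(x,b)=x_j-d_j(x,b)+d_{j-1}(x,b),\qquad 1\le j\le J.$$

The service vectors $\{B(n)\}_0^\infty$ are i.i.d., with independent Bernoulli components of means $\mu_j$. A generic copy is denoted by $B$.

After the services of slot $n$, a batch of $A(n)\in\mathbb N$ customers is offered to station 1. The sequence $A=\{A(n)\}_0^\infty$ is independent of the services and has an *arbitrary* law. In particular, it may be any deterministic sequence. Policies may randomize through a variable $\xi$ which is independent of arrivals and services. Define

$$\mathcal F_n=\sigma\{\xi,\ A,\ B(k),\,k<n\},\qquad \mathcal G_n=\sigma\{\xi,\ A(k),B(k),\,k<n\}.$$

A *clairvoyant* policy $\pi$ is identified with its state process $\{Y(n)\}_0^\infty$. This is any $\mathbb N^J$-valued, $\mathcal F_n$-adapted process with $Y(0)=0$ and

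$$Y(n+1)\le S(Y(n),B(n))+A(n)e_1,\qquad n=0,1,\dots \tag{2.1}$$

Such a policy may reject arrivals, and may even discard waiting customers at no penalty. It is an *admission* policy if it never discards, i.e., if $Y(n+1)\ge S(Y(n),B(n))$ for all $n$. It is *causal* if its state process is $\mathcal G_n$-adapted.

With $\tau(y)=\mu_J1[y_J>0]$, the throughput and the average backlog are defined as in [12] by

$$T(\pi)=\liminf_{n\to\infty}\frac1nE\sum_{k<n}\tau(Y(k)),\qquad N(\pi)=\limsup_{n\to\infty}\frac1nE\sum_{k<n}|Y(k)|. \tag{2.2}$$

## 3. Problem statement and main results

Fix $V>0$. A policy $\pi$ is *feasible* if $N(\pi)\le V$. Its *excess* is

$$\Delta(\pi)=\inf_{\ell\ge1}\ \limsup_{m\to\infty}\ \frac1m\sum_{i<m}E\Big[\frac1\ell\sum_{k=i\ell}^{(i+1)\ell-1}|Y(k)|-V\Big]^+, \tag{3.1}$$

and $\pi$ is *paced* if $\Delta(\pi)=0$. Since $N(\pi)\le V+\Delta(\pi)$, paced policies are feasible. For example, $\pi$ is paced if the sums $\sum_{s\le k<t}(|Y(k)|-V)$ are bounded above by a constant, however large.

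The competitors considered below satisfy the condition (C), where

**(C):** *Either $\pi$ is paced, or $\pi$ is feasible and the arrival sequence is stationary and ergodic.*

The adaptive policy $\alpha$ admits as many customers as the window $L(n)=\lfloor\Lambda(n)\rfloor$ allows. For $\lambda\ge0$ and $m\in\mathbb N$, set

$$U_\lambda(x,m)=x+\min\{m,(\lfloor\lambda\rfloor-|x|)^+\}\,e_1 .$$

The state process of $\alpha$ is given by $X(0)=0$ and

$$X(n+1)=U_{\Lambda(n)}\big(S(X(n),B(n)),A(n)\big), \tag{3.2}$$

$$\Lambda(n+1)=\big[\Lambda(n)+a_n(V-|X(n+1)|)\big]_0^{K_n}, \tag{3.3}$$

with $\Lambda(0)$ any constant in $[0,K_0]$. The gains and truncation levels are deterministic and satisfy

$$0<a_n\downarrow0,\qquad 1\le K_n\uparrow\infty,\qquad a_nK_n^3\to0,\qquad \frac{K_n}{na_n}\to0. \tag{3.4}$$

One choice is $a_n=(n+1)^{-2/3}$ and $K_n=(n+1)^{1/6}$. The policy $\alpha$ is a causal admission policy, and it uses neither $J$, nor the rates $\mu_j$, nor the law of $A$.

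**Theorem 3.1** *Let $J=1$. Under (3.4), the policy $\alpha$ is feasible for every arrival sequence, and*

$$T(\alpha)\ \ge\ \frac1{\sqrt2}\,T(\pi)$$

*for every clairvoyant policy $\pi$ satisfying (C).*

**Theorem 3.2** *Let $J$ and $\mu_1,\dots,\mu_J$ be arbitrary. Under (3.4), the policy $\alpha$ is feasible for every arrival sequence, and*

$$T(\alpha)\ \ge\ \frac16\,T(\pi)$$

*for every clairvoyant policy $\pi$ satisfying (C).*

The next result shows that no other causal controller improves on the constant of Theorem 3.1.

**Theorem 3.3** *Let $J=1$, and fix $\mu\in(0,1]$, $V>0$ and $\epsilon>0$. There exist a stationary ergodic two-state Markov arrival sequence and a paced clairvoyant admission policy $\pi$, with $T(\pi)>0$, such that*

$$T(\gamma)\le\Big(\frac1{\sqrt2}+\epsilon\Big)T(\pi)$$

*for every feasible causal policy $\gamma$. The policy $\gamma$ may depend on the arrival law and may discard customers.*

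Finally, condition (C) cannot be replaced by feasibility alone.

**Theorem 3.4** *Let $J=1$, and fix $\mu\in(0,1]$, $V>0$ and $\epsilon>0$. Let $\gamma$ be a causal admission policy which is defined, and feasible, for every deterministic arrival sequence. There exist a bounded deterministic arrival sequence and a feasible clairvoyant admission policy $\pi$ such that $T(\pi)>0$ and $T(\gamma)\le\epsilon T(\pi)$.*

## 4. Properties of the recursion

In this section $J$ and the arrivals are arbitrary, and all terms $O(\cdot)$ and $o(\cdot)$ have deterministic bounds. By induction,

$$\max\{\Lambda(k),\Lambda(k+1),|X(k)|,|X(k+1)|\}\le K_k,\qquad |\Lambda(k+1)-\Lambda(k)|=O(a_kK_k). \tag{4.1}$$

Also, (3.4) implies $K_n^4=o(n)$. Write (3.3) in the form

$$\Lambda(k+1)-\Lambda(k)=a_k\big(V-|X(k+1)|+u(k)-v(k)\big),$$

where $u(k)\ge0$ and $v(k)\ge0$ account for the lower and upper truncations. Then

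$$u(k)\le|X(k+1)|\,1[\Lambda(k+1)=0],\qquad v(k)\le V\,1[\Lambda(k)>K_k-a_kV]. \tag{4.2}$$

**Lemma 4.1** *For every bounded Lipschitz mapping $\nu:[0,\infty)\to[0,\infty)$,*

$$\sum_{k<n}\nu(\Lambda(k))\big(V-|X(k+1)|+u(k)-v(k)\big)=o(n). \tag{4.3}$$

*If moreover $\nu(\lambda)\to0$ as $\lambda\to\infty$, then*

$$\sum_{k<n}\nu(\Lambda(k))\big(V-|X(k)|\big)\le o(n). \tag{4.4}$$

**Proof:** Set $\Phi_k=\int_0^{\Lambda(k)}\nu(\lambda)\,d\lambda$. By (4.1), the $k$-th term of (4.3) equals $(\Phi_{k+1}-\Phi_k)/a_k+O(a_kK_k^2)$. For $k\le n$, the quantity $\Phi_k$ lies in $[0,\|\nu\|K_n]$. Since $1/a_k$ is non-decreasing, summation by parts gives

$$\Big|\sum_{k<n}\frac{\Phi_{k+1}-\Phi_k}{a_k}\Big|\le\frac{\|\nu\|K_n}{a_n},$$

and (4.3) follows from (3.4).

If $\nu$ vanishes at infinity, then $\nu(\Lambda(k))v(k)=o(1)$ by (4.2). As $u(k)\ge0$, (4.3) yields

$$\sum_{k<n}\nu(\Lambda(k))(V-|X(k+1)|)\le o(n).$$

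Replacing $\nu(\Lambda(k))$ by $\nu(\Lambda(k+1))$ changes the $k$-th term by $O(a_kK_k^2)$. Shifting the index then changes the sum by $O(K_n)$. This proves (4.4). □

Let $H(x)$ be the expected value of $\sum_{k\ge0}|Z(k)|$, where $Z(0)=x$ and $Z(k+1)=S(Z(k),B(k))$. This is the backlog accumulated while the system drains, and it satisfies

$$E\,H(S(x,B))=H(x)-|x|. \tag{4.5}$$

At most $J|x|$ services are needed to empty the system. Until then, at least one occurs in each slot with probability no less than $\min_j\mu_j$. Hence

$$0\le H(x)\le J|x|^2/\min_j\mu_j. \tag{4.6}$$

**Lemma 4.2** *For every arrival sequence, $N(\alpha)\le V$.*

**Proof:** Set $\phi_k=(1-\Lambda(k))^+$. When $\phi_k>0$, nobody is admitted in slot $k$, so (4.5) gives

$$E\big[\phi_k|X(k)|\big]=E\big[\phi_k\big(H(X(k))-H(X(k+1))\big)\big].$$

Sum by parts, and use $H(X(0))=0$ together with (4.1) and (4.6), to get

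$$E\sum_{k\le n}\phi_k|X(k)|\le E\sum_{k<n}|\phi_{k+1}-\phi_k|\,H(X(k+1))=O\Big(\sum_{k<n}a_kK_k^3\Big)=o(n).$$

By (4.2), $u(k)\le\phi_{k+1}|X(k+1)|$, whence $E\sum_{k<n}u(k)=o(n)$. The result now follows from (4.3) with $\nu\equiv1$, since $v(k)\ge0$. □

## 5. A general comparison result

Let $\kappa>0$, and let $\nu:[0,\infty)\to[0,\infty)$ be a bounded Lipschitz mapping that vanishes at infinity. The value $\nu(\lambda)$ is a price for backlog. It enters only the analysis, not the algorithm. Consider real-valued potentials $\Psi_\lambda(x,y)$, with $\lambda\ge0$ and $x,y\in\mathbb N^J$, subject to the conditions (H1)-(H3), where

**(H1):** *There is a constant $c$ such that for all $K\ge1$, all $\lambda,\lambda'\in[0,K]$, all $|x|\le K$ and all $y$,*

$$-cK^2\le\Psi_\lambda(x,y)\le c(K^2+|y|),\qquad |\Psi_\lambda(x,y)-\Psi_{\lambda'}(x,y)|\le c(K^2+|y|)\,|\lambda-\lambda'|.$$

**(H2):** *For all $\lambda$, $x$ and $y$,*

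$$E\,\Psi_\lambda(S(x,B),S(y,B))-\Psi_\lambda(x,y)\le\kappa\tau(x)-\tau(y)+\nu(\lambda)(|y|-|x|).$$

**(H3):** *For all $\lambda$, $x$, $y$, all $m\in\mathbb N$ and all $y'\in\mathbb N^J$ with $y'\le y+me_1$,*

$$\Psi_\lambda(U_\lambda(x,m),y')\le\Psi_\lambda(x,y).$$

None of these conditions involves the law of the arrivals.

**Theorem 5.1** *Under (3.4) and (H1)-(H3), every clairvoyant policy $\pi$ with $\Delta(\pi)<\infty$ satisfies*

$$T(\pi)\le\kappa T(\alpha)+\|\nu\|\,\Delta(\pi). \tag{5.1}$$

*Moreover, $T(\pi)\le\kappa T(\alpha)$ whenever (C) holds.*

**Proof:** Since $\Delta(\pi)<\infty$, the Cesàro means of $E|Y(k)|$ are bounded. The two systems are driven by the same arrivals and service vectors, and $B(k)$ is independent of $\mathcal F_k$. Set $\psi(k)=\Psi_{\Lambda(k)}(X(k),Y(k))$. Apply (H2) to the services of slot $k$, then (H3) to its admissions, and finally (H1) to the update of $\Lambda(k)$. This gives

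$$\begin{aligned}E\psi(k+1)-E\psi(k)\le{}&E\big[\kappa\tau(X(k))-\tau(Y(k))+\nu(\Lambda(k))(|Y(k)|-|X(k)|)\big]\\&+O(a_kK_k)\big(K_k^2+E|Y(k+1)|\big).\end{aligned}$$

The error terms sum to $o(n)$, and $\psi(n)\ge-cK_n^2$ with $K_n^2=o(n)$. Summation and (4.4) therefore yield

$$E\sum_{k<n}\tau(Y(k))\le\kappa E\sum_{k<n}\tau(X(k))+E\sum_{k<n}\nu(\Lambda(k))(|Y(k)|-V)+o(n). \tag{5.2}$$

Fix $\ell$ and take $n=m\ell$. On the $i$-th block of length $\ell$, the quantity $\nu(\Lambda(k))$ differs from $\nu(\Lambda(i\ell))$ by at most a deterministic amount that vanishes as $i\to\infty$. The last sum in (5.2) thus has expectation at most

$$\|\nu\|\sum_{i<m}E\Big[\sum_{k=i\ell}^{(i+1)\ell-1}(|Y(k)|-V)\Big]^++o(m).$$

As $\tau$ is bounded, the lower limits defining $T(\pi)$ and $T(\alpha)$ may be taken along multiples of $\ell$. Divide by $m\ell$, let $m\to\infty$ and take the infimum over $\ell$ to obtain (5.1). This also settles the case of paced policies.

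Suppose now that $A$ is stationary and ergodic and that $\pi$ is feasible. Write $Y(k)=y_k(\xi,A,\{B(n)\}_0^\infty)$ for measurable mappings $y_k$. Extend the arrivals and the services to two-sided stationary sequences.

Fix $\eta\in(0,1)$. Mark each integer with probability $\eta$, and attach to each integer $s$ a copy $\xi_s$ of $\xi$, all independently. With $\sigma(n)$ the last marked integer not exceeding $n$, define

$$\hat Y(n)=y_{n-\sigma(n)}\big(\xi_{\sigma(n)},\,A(\sigma(n)+\cdot),\,B(\sigma(n)+\cdot)\big).$$

In words, the system is emptied at each mark and $\pi$ is started afresh. The product of an ergodic sequence with an independent i.i.d. sequence is ergodic, so $\hat Y$ is stationary and ergodic. Its mean backlog and throughput are

$$N_\eta=\eta\sum_{k\ge0}(1-\eta)^kE|Y(k)|,\qquad T_\eta=\eta\sum_{k\ge0}(1-\eta)^kE\,\tau(Y(k)).$$

The upper and lower limits of Abel means lie between those of Cesàro means. Hence $\limsup_{\eta\downarrow0}N_\eta\le V$ and $\liminf_{\eta\downarrow0}T_\eta\ge T(\pi)$.

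Let $\pi_\eta$ keep the system empty until the first non-negative mark, and follow $\hat Y$ from then on. This is a clairvoyant policy, with throughput $T_\eta$. Its state is dominated by $\hat Y$, so the $L^1$ ergodic theorem gives $\Delta(\pi_\eta)\le(N_\eta-V)^+$. Apply (5.1) to $\pi_\eta$ and let $\eta\downarrow0$. □

## 6. A proof of Theorem 3.1

Here $J=1$. Set $\beta=\sqrt2-1$, and for $\lambda\ge0$ define

$$L=\lfloor\lambda\rfloor,\qquad \rho=\frac{\beta}{\max\{\lambda-1,\beta\}},\qquad \nu(\lambda)=\mu\rho .$$

The mapping $\nu$ is bounded and Lipschitz, and it vanishes at infinity. For $i\ge1$, let

$$f(i)=(1-\rho i)^+,\qquad g(i)=\sqrt2-\rho i,\qquad \hat g(i)=\max\{g(i),1-\rho\}, \tag{6.1}$$

with $f(0)=g(0)=\hat g(0)=0$. Denote their partial sums by $F$, $G$ and $\hat G$, so that $F(y)=\sum_{i\le y}f(i)$, and so on. A departure from a queue of size $i$ is credited with $f(i)$ in the clairvoyant system, and with $g(i)$ in the system controlled by $\alpha$.

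The next lemma expresses the two requirements on the threshold. It must be low enough to be sustained during an overload, and high enough to profit from a burst.

**Lemma 6.1** *For every $\lambda\ge0$,*

*(i) $\hat g(i)=g(i)$ for $1\le i\le L$;*

*(ii) $F(y)\le G(L)$ for all $y\in\mathbb N$.*

**Proof:** For $1\le i\le L$, one has $i-1\le\lambda-1\le\beta/\rho$. Therefore $g(i)-(1-\rho)=\beta-\rho(i-1)\ge0$, which is (i).

If $L=0$, then $\rho=1$ and $F\equiv0$.

If $L=1$, then $\rho\ge\beta>1/3$, so that $\sup F=\max\{1-\rho,2-3\rho\}$. Both numbers are at most $G(1)=\sqrt2-\rho$, because $2\rho\ge2\beta\ge2-\sqrt2$.

If $L\ge2$, then $\beta/L\le\rho\le\beta/(L-1)$. Thus $\rho\le\beta$, and $t=\rho L$ lies in $[\beta,2\beta]$. Moreover,

$$\sup F\le\max_{z\in\mathbb R}\Big\{z-\frac{\rho z(z+1)}2\Big\}=\frac{(1-\rho/2)^2}{2\rho}.$$

Since $2\rho G(L)=2\sqrt2\,t-t^2-\rho t$, it follows that

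$$2\rho\,\big(G(L)-\sup F\big)\ge(t-\beta)(\sqrt2+1-t)+\rho\Big(1-t-\frac\rho4\Big).$$

The first term is non-negative. So is the second, since $t+\rho/4\le9\beta/4<1$. □

**A proof of Theorem 3.1**

By Lemma 4.2 and Theorem 5.1, it suffices to verify (H1)-(H3), with $\kappa=\sqrt2$, for

$$\Psi_\lambda(x,y)=\max\{F(y),\hat G(x)\}-G(x)=\big(\hat G(x)-G(x)\big)+\big(F(y)-\hat G(x)\big)^+. \tag{6.2}$$

*Condition (H1).* Since $0\le\hat g(i)-g(i)\le i$ and $\hat g\ge0$, one has $0\le\Psi_\lambda(x,y)\le x^2+y$. Each quantity in (6.1) is $i$-Lipschitz in $\rho$, and $\rho$ is Lipschitz in $\lambda$. For $\lambda\le K$, the term $f(i)$ vanishes unless $i\le K/\beta$. The Lipschitz constant of $\Psi_\lambda(x,y)$ on $[0,K]$ is therefore $O(K^2)$ when $x\le K$.

*Condition (H2).* Nothing changes if $B=0$. If $B=1$, the new states are $x'=(x-1)^+$ and $y'=(y-1)^+$. The claim is that

$$\max\{F(y'),\hat G(x')\}\le\max\{F(y),\hat G(x)\}-f(y).$$

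Indeed, $F(y')=F(y)-f(y)$. If $x\ge1$, then $\hat G(x')\le\hat G(x)-f(y)$, because $\hat g(x)\ge1-\rho\ge f(y)$. If $x=0$, then $\hat G(x')=0\le F(y')$. This proves the claim.

As $G(x')=G(x)-g(x)$, the expected change of $\Psi_\lambda$ is at most $\mu g(x)-\mu f(y)$. Condition (H2) now follows from

$$\mu g(x)=\sqrt2\,\tau(x)-\nu(\lambda)x,\qquad \mu f(y)\ge\tau(y)-\nu(\lambda)y .$$

*Condition (H3).* Let $x'=U_\lambda(x,m)$ and $y'\le y+m$. The admitted customers occupy positions at most $L$. By Lemma 6.1(i), the term $\hat G-G$ in (6.2) is unchanged.

If all $m$ customers are admitted, then

$$\hat G(x')-\hat G(x)\ge m(1-\rho)\ge F(y')-F(y),$$

so the remaining term of (6.2) does not increase. If some customer is rejected, then $x'\ge L$. In that case $\hat G(x')\ge G(L)\ge F(y')$ by Lemma 6.1, and the remaining term vanishes. □

## 7. A proof of Theorem 3.2

Let $r$ be the index of a slowest station, and set

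$$C=\mu_r=\min_j\mu_j,\qquad D=\sum_{j=1}^J\frac1{\mu_j}.$$

Thus $C$ is the capacity of the line and $D$ is its mean transit time when empty. The potential has three parts. The first bounds the clairvoyant throughput when the window is large compared with $CD$, and the second does so when it is small. The third bounds the backlog under $\alpha$.

For $0\le j\le J$, let $\bar x_j=\sum_{i>j}x_i$, so that $\bar x_0=|x|$ and $\bar x_J=0$. Service replaces $\bar x_j$ by

$$\bar x_j+d_j(x,b)-d_J(x,b), \tag{7.1}$$

while admissions affect only $\bar x_0$. For real $w>0$, define

$$Q_w(x,y)=\max\{q_*,q_0,\dots,q_J\},$$

where

$$q_*=\bar y_r-w,\qquad q_j=\min\{\bar y_j,\ \bar y_r+w\}-2\bar x_j .$$

Since $q_J=0$, one has $0\le Q_w\le|y|$. Also, $Q_w$ is non-decreasing in $y$ and 1-Lipschitz in $w$.

**Lemma 7.1** *For all $x$, $y$ and $w>0$,*

$$E\,Q_w(S(x,B),S(y,B))-Q_w(x,y)\le2\tau(x)-\tau(y)+\frac Cw|y|. \tag{7.2}$$

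*If $w\le\lfloor\lambda\rfloor$, then $Q_w(U_\lambda(x,m),y')\le Q_w(x,y)$ whenever $y'\le y+me_1$.*

**Proof:** Fix $b$, and write $d_j=d_j(x,b)$, $d'_j=d_j(y,b)$ and $\chi=b_r1[|y|>w]$. Let $\tilde q_j$ and $\tilde q_*$ denote the values after service. By (7.1),

$$\begin{aligned}\tilde q_j+d'_J-2d_J&=\min\{\bar y_j+d'_j,\ \bar y_r+d'_r+w\}-2\bar x_j-2d_j\\&\le\min\{\bar y_j+d'_j,\ \bar y_r+w\}-2\bar x_j-2d_j+\chi .\end{aligned}$$

If $|y|>w$, the inequality holds because $d'_r\le\chi$. If $|y|\le w$, it holds because $\bar y_j+d'_j\le|y|\le w$, so that both minima equal their first entry.

When $d'_j\le d_j$, the last expression is at most $q_j+\chi$. Otherwise $j\ge1$, $b_j=1$, $y_j\ge1$ and $x_j=0$. Then $\bar y_j+1\le\bar y_{j-1}$ and $\bar x_j=\bar x_{j-1}$, and the expression is at most $q_{j-1}+\chi$.

Next, $\tilde q_*+d'_J-2d_J\le\bar y_r+d'_r-w$. This is at most $q_*+\chi$ if $|y|>w$, and at most $0=q_J$ if $|y|\le w$. Altogether,

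$$Q_w(S(x,b),S(y,b))-Q_w(x,y)\le2d_J-d'_J+\chi .$$

Take expectations, with $E\chi=C\,1[|y|>w]\le C|y|/w$, to get (7.2).

For the second claim, monotonicity allows the choice $y'=y+me_1$, and then only $q_0$ changes. If all $m$ customers are admitted, $q_0$ changes by at most $m-2m\le0$. Otherwise $|U_\lambda(x,m)|\ge\lfloor\lambda\rfloor\ge w$, and the new value of $q_0$ is at most $\bar y_r+w-2w=q_*$. □

The second part of the potential is

$$R(y)=\frac1D\sum_{j=1}^J\frac{\bar y_j}{\mu_j}.$$

It lies in $[0,|y|]$, is non-decreasing in $y$, and does not depend on $y_1$. By (7.1),

$$E\,R(S(y,B))-R(y)=\frac1D\sum_{j=1}^J1[y_j>0]-\tau(y)\le\frac{|y|}D-\tau(y). \tag{7.3}$$

The third part is built from the mapping $H$ of Section 4. The required estimate uses the last-passage representation of queues in series [6] and a standard comparison with a stationary line.

**Lemma 7.2** *For every state $x$,*

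$$H(x+e_1)-H(x)\le\big(\sqrt D+\sqrt{|x|/C}\big)^2 .$$

**Proof:** Serve the customers in order of arrival, with the added one last, and set $m=|x|+1$. The added customer does not affect the others, so $H(x+e_1)-H(x)$ is its expected departure time.

Let $\sigma_{ij}$ be the service time of customer $i$ at station $j$. These variables are independent and geometric on $\{1,2,\dots\}$, with means $1/\mu_j$. The completion times satisfy

$$t_{ij}=\max\{t_{i-1,j},t_{i,j-1}\}+\sigma_{ij},$$

with zero boundary values, and with $\sigma_{ij}$ replaced by $0$ for services already completed. Hence $t_{mJ}\le\Gamma(\sigma)$, where $\Gamma(\sigma)$ is the largest sum of the $\sigma_{ij}$ along a monotone lattice path from $(1,1)$ to $(m,J)$.

Let $\sigma'_{ij}$ be independent exponential variables with the same means. For $t=k+z$, with $k\in\mathbb N$ and $0\le z<1$,

$$E(\sigma_{ij}-t)^+=\frac{(1-\mu_j)^k(1-\mu_jz)}{\mu_j}\le\frac{e^{-\mu_jt}}{\mu_j}=E(\sigma'_{ij}-t)^+.$$

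Since the means are equal, this implies $E\varphi(\sigma_{ij})\le E\varphi(\sigma'_{ij})$ for every convex $\varphi$ [15, Section 3.A]. As $\Gamma$ is convex, $E\Gamma(\sigma)\le E\Gamma(\sigma')$.

Now consider a stationary line of exponential servers with rates $\mu_j$, fed by a Poisson stream of rate $zC$, where $0<z<1$. Its mean sojourn time is $\sum_j(\mu_j-zC)^{-1}$ [8, Section 2.2], which is at most $D/(1-z)$. Among $m$ consecutive customers, the time from the first arrival to the last departure is at least the value of $\Gamma$ at their service times. Therefore

$$E\Gamma(\sigma')\le\frac{m-1}{zC}+\frac D{1-z}.$$

The infimum over $z$ is the stated bound. □

**A proof of Theorem 3.2**

For $\lambda\ge0$, define

$$w=\max\{\lambda-1,CD\},\qquad s=\sqrt{\frac w{CD}}\ge1,\qquad \theta=\min\{1,s^2-1\},\qquad \delta=D(1+s)^2,$$

and set

$$\nu(\lambda)=\theta\,\frac Cw+\frac{1-\theta}D,$$

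$$\Psi_\lambda(x,y)=\theta\,Q_w(x,y)+(1-\theta)R(y)+\nu(\lambda)\big(H(x)-\delta|x|\big).$$

Note that $\theta=1$ for $s\ge\sqrt2$, and that

$$\nu\delta=\theta(1+1/s)^2+(1-\theta)(1+s)^2 .$$

The mappings $\theta$, $\nu$ and $\nu\delta$ are thus bounded and Lipschitz in $\lambda$, and $\nu$ vanishes at infinity. Condition (H1) follows from (4.6) and the properties of $Q_w$ and $R$ noted above.

For (H3), consider the three terms in turn. If $\theta>0$, then $w=\lambda-1\le\lfloor\lambda\rfloor$, so the first term does not increase, by Lemma 7.1. The second does not increase because $R(y')\le R(y+me_1)=R(y)$. Finally, each customer admitted by $\alpha$ finds at most $\lfloor\lambda\rfloor-1\le w$ others in the system. By Lemma 7.2 it raises $H$ by at most $\delta$, so the third term does not increase.

For (H2), the relation (4.5) shows that service changes $H(x)-\delta|x|$ by $\delta\tau(x)-|x|$ in expectation. Together with (7.2) and (7.3), this bounds the expected change of $\Psi_\lambda$ by

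$$(2\theta+\nu\delta)\,\tau(x)-\tau(y)+\nu(\lambda)(|y|-|x|).$$

Since $s\ge1$, and $s<\sqrt2$ whenever $\theta<1$,

$$2\theta+\nu\delta=\theta\big(2+(1+1/s)^2\big)+(1-\theta)(1+s)^2\le6 .$$

Thus (H2) holds with $\kappa=6$. Theorem 5.1 and Lemma 4.2 complete the proof. □

## 8. The converse results

Throughout this section $J=1$.

**A proof of Theorem 3.3**

The example is an on-off source with memoryless on periods. A prophet keeps one customer in the queue and fills it just before the source turns off. A causal controller cannot tell when this will happen.

For a large integer $m$, set

$$p=\frac\mu m,\qquad c=\frac{2\mu V}{m(m+3)},\qquad q=\frac{cp}{p-c}=O(m^{-2}).$$

Let $A$ be the stationary Markov chain on $\{0,m\}$ which leaves $m$ with probability $p$ and leaves $0$ with probability $q$. Then $P[A(n)=m]=c/p$, and off periods begin at rate $c$.

*Causal policies.* Let $Y$ be the state process of a feasible causal policy $\gamma$. Define $f$ and $F$ as in Section 6, but with $\rho=1/(\sqrt2\,m)$. For every $y\in\mathbb N$,

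$$mf(y)+F(y)\le\max_{z\in\mathbb R}\Big\{m(1-\rho z)+z-\frac{\rho z^2}2\Big\}=\frac{3m}{2\sqrt2}. \tag{8.1}$$

To see this, evaluate the expression in braces at $z=\min\{y,1/\rho\}$.

For $n\ge1$, set $W(n)=1[A(n-1)=0]\,F(Y(n))$. By (2.1),

$$W(n+1)\le1[A(n)=0]\,F\big(S(Y(n),B(n))\big).$$

Hence $E[W(n+1)\mid\mathcal G_n]$ is at most $F(Y(n))-\mu f(Y(n))$ when $A(n-1)=0$. By causality, it is at most $pF(Y(n))$ when $A(n-1)=m$. Since $\mu=pm$, these bounds and (8.1) give

$$\mu f(Y(n))+E[W(n+1)-W(n)\mid\mathcal G_n]\le1[A(n-1)=m]\;p\,\frac{3m}{2\sqrt2}.$$

Now $W$ is bounded and $\tau(y)\le\mu f(y)+\mu\rho y$. Averaging over $n$ yields

$$T(\gamma)\le\frac{3cm}{2\sqrt2}+\mu\rho V=\sqrt2\,c\Big(m+\frac34\Big). \tag{8.2}$$

*The prophet.* When $A(n)=m$, let $\pi$ admit up to level $1$ if $A(n+1)=m$, and up to level $m$ if $A(n+1)=0$. Every off period that follows an on period then starts with $m$ customers. Their expected total remaining sojourn is $m(m+1)/(2\mu)$. Apart from these, at most one customer is present, and only when $A(n)=m$. Therefore

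$$N(\pi)\le\frac{c\,m(m+1)}{2\mu}+\frac cp=V .$$

Under $\pi$, the pair formed by $A(n)$ and the queue size is a finite Markov chain in which $(0,m)$ is accessible from every state. Block averages of the queue size thus converge to $N(\pi)$ in $L^1$, uniformly in the initial state. It follows that $\pi$ is paced.

The queue is non-empty whenever $A(n-1)=A(n)=m$. Such slots contribute $\mu(c/p)(1-p)=cm(1-p)$ to the throughput. The $m$ customers present at the start of an off period need $m/\mu$ slots on average to leave. They all do so within that period with probability at least $1-qm/\mu$. Consequently,

$$T(\pi)\ge cm\,(2-p-qm/\mu)=2cm\,\big(1-O(1/m)\big).$$

Comparison with (8.2) completes the proof. □

**A proof of Theorem 3.4**

The construction offers successively better opportunities, each of which can absorb the whole backlog budget. Arguments of this type are familiar from adversarial knapsack problems [7].

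Fix an even integer $M$. Set $\theta=\min\{1,\sqrt{\mu V/2}\}$, and choose an integer $k\ge\max\{1/\theta,6/\mu\}$. For $0\le j\le M$, let

$$k_j=2^{M-j}k,\qquad s_j=\lceil2k_j/\mu\rceil\le3k_j/\mu .$$

Time is divided into epochs. The first begins at time $k_0^2$, and there are no earlier arrivals. In an epoch beginning at time $n$, *phase $j$* consists of $n/k_j^2$ stretches of $s_j$ slots. Each stretch has a batch of size $k_j$ in its first slot and no other arrivals.

An epoch of *type $i$*, where $M/2<i\le M$, runs the phases $1,\dots,i$ in succession. This takes at most $6n/(\mu k)\le n$ slots. There are then no arrivals until the next epoch begins at time $n'=2^in$. The epoch offers $\sum_{j\le i}n/k_j\le2n'/k_0$ customers. By summing a geometric series, at most $4n/k_0$ customers are offered before time $n$.

The types are chosen recursively. Given the arrivals before $n$, let $u_j$ be the expected number of customers that $\gamma$ admits in phase $j$. By causality, $u_j$ is the same for all types $i\ge j$. Set

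$$z_j=\frac{u_jk_j}n,\qquad \zeta_i=\sum_{j=1}^i2^{j-i}z_j .$$

If $\sum_jz_j^2>6\mu V$, choose type $M$ and call the epoch *costly*. Otherwise, Young's convolution inequality gives $\sum_i\zeta_i^2\le4\sum_jz_j^2\le24\mu V$. In that case choose a type $i>M/2$ with $\zeta_i^2\le48\mu V/M$. This defines a bounded deterministic arrival sequence.

*The policy $\gamma$.* Suppose $\gamma$ admits $u$ customers in slot $t$ of phase $j$. Its conditional mean backlog at time $t+1+l$ is then at least $(u-\mu l)^+$. Over $0\le l<s_j$, these bounds sum to at least $u^2/(2\mu)$. By the Cauchy-Schwarz inequality, in a costly epoch the expected backlog accumulated by time $2n$ is at least

$$\sum_j\frac{u_j^2k_j^2}{2\mu n}=\frac n{2\mu}\sum_jz_j^2>3Vn .$$

Since $\gamma$ is feasible, only finitely many epochs are costly. In every other epoch, the expected number of admissions is $\sum_{j\le i}u_j=\zeta_in'/k_0$. Departures do not exceed admissions, so evaluation at the ends of epochs gives

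$$T(\gamma)\le\frac1{k_0}\Big(\sqrt{48\mu V/M}+4\cdot2^{-M/2}\Big). \tag{8.3}$$

*The prophet.* In an epoch of type $i$, let $\pi$ admit only during phase $i$, and only up to the level $h=\lfloor\theta k_i\rfloor\ge\theta k_i/2$. The customers admitted from one batch have expected total sojourn at most $h(h+1)/(2\mu)\le\theta^2k_i^2/\mu$. The epoch beginning at $n$ thus contributes at most $\theta^2n/\mu\le Vn/2$ to the accumulated backlog. Together with all earlier epochs, it contributes at most $Vn$. Hence $\pi$ is feasible.

After each batch of phase $i$, at least $h$ customers are present. By Markov's inequality, $h$ of them leave in the next $s_i$ slots with probability at least $1/2$. The epoch therefore produces at least $\theta n/(4k_i)=\theta n'/(4k_0)$ expected departures by slot $2n$. Applying this bound to the horizons in $(2n,2n']$ gives

$$T(\pi)\ge\frac\theta{8k_0}.$$

In view of (8.3), $T(\gamma)\le\epsilon T(\pi)$ once $M$ is large enough. □

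## 9. Some remarks

The competitor cannot also be allowed to foresee the services. Take $J=1$, $A(n)\equiv1$ and $V\le\mu$. Every feasible policy of Section 2 has throughput at most $\mu V$. A policy that knows the next service outcome can admit only customers who leave after one slot, and so reach throughput $V$. No constant independent of $\mu$ is possible against it.

Nothing has been claimed about the convergence of $\Lambda(n)$. Theorem 5.1 needs only a price and a potential that interpolate continuously between successive integer controls. It may therefore be of use for other integer-valued controls, such as those mentioned in [12]. The verification in Section 6 does rely on the order of services and admissions adopted in Section 2.

For lines of queues, Theorems 3.2 and 3.3 place the best universal constant between $1/6$ and $1/\sqrt2$. Its exact value, both for window controls and for general causal policies, is left open.
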